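\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\KL}{\operatorname{KL}}

\title{Sharp Batch-Size and Mutation Thresholds\\ in the Evolutionary Game of Shortcut Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Gai and Zhang (2026) describe shortcut learning as an evolutionary game among $N$ training samples. They show that mini-batches of size $B$ make the core strategy stochastically stable once $N$ is large enough. We replace their sufficient condition by the exact threshold. For every $N$ and $B$, the outcome is decided by comparing the core-to-shortcut payoff ratio with the medians of an explicit finite list, and the selection guarantees persist when payoffs depend on the training history. When the size and the number of batches are large, the critical relative payoff advantage has order $\min\{\sqrt{B/N},B^2/N\}$, and we determine its leading constant. The earlier condition needs order $\sqrt{B/N}$, which is too large for $B\ll N^{1/3}$. Finally, we let the mutation rate vanish as $N$ grows. Unless it is exponentially small in $N$, mini-batching moves the full-batch threshold by only $O(2^{-B})$. At exponentially small rates, a large deviation functional decides the outcome.
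\end{abstract}

\section{Introduction}

A neural network can fit its training set through a cue, such as color or background, that has nothing to do with the intended task \citep{geirhos}. Whether the optimizer helps it abandon such a shortcut is a delicate question. In the XOR model, for example, stochastic gradient descent provably gives priority to the shortcut \citep{labonte}.

\citet{li} study this question through a population game. Each sample pushes the network toward either a core or a shortcut subnetwork. The better-paid strategy spreads, and samples switch strategy by mutation with probability $\eps$. Their main result (Theorems 11 and 12) concerns the limit $\eps\to0$. Full-batch training selects the shortcut when it is risk-dominant. Mini-batch training selects the core strategy when it is payoff-dominant and $N\ge\tilde N$. The bound $\tilde N$ in their proof has order $B\tau^2$, where $1/\tau$ measures the relative payoff advantage of the core strategy. This does not locate the boundary between the two outcomes, and it does not say how small $\eps$ must be. The first gap matters because, as they point out, the advantage can shrink during training.

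Both halves of their result have classical counterparts. \citet{kmr} obtain the risk-dominant equilibrium when players face the population average. \citet{rvr} obtain the payoff-dominant one in large populations matched in random pairs. For pairs, \citet{miekisz} shows that the latter conclusion can fail in small populations. He also shows that it fails under sequential revision when the population grows at a fixed small mutation rate. \citet{efi} give conditions under which matching noise is negligible. \citet{sandholm} treats simultaneous limits for noisy best response dynamics, where their order is irrelevant. \citet{collins} handle history-dependent payoffs for monotone asynchronous learning rules. To our knowledge, a sharp threshold for the batch game is not known in either the batch size or the mutation rate.

We determine both. For every $N$ and $B$, two explicit critical payoff ratios separate selection of the shortcut, stability of both strategies, and selection of the core (\textbf{Thm.~\ref{exact}}). A sample size of order $B\tau\min\{\tau,B\}$ suffices for the core, whatever the speed of selection (\textbf{Thm.~\ref{finite}}). For fixed $B$ this is linear in $\tau$ instead of quadratic. The order is optimal, and we compute the sharp constant throughout the crossover at $B\asymp N^{1/3}$ (\textbf{Thm.~\ref{scaling}}). We then show that almost all of the benefit of mini-batching requires $\eps=e^{-\Omega(N)}$, and we describe the transition on that scale (\textbf{Thm.~\ref{joint}}). These are statements about the game. We take its derivation from network training as given.

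\section{Setting and Methodology}

\subsection{The Mini-Batch Game}

We recall the model of \citet{li}. Index $1$ stands for the core strategy and index $2$ for the shortcut. Fix $\gamma\in(0,1)$. The payoff matrix at time $t$ is
\[
\begin{pmatrix}a_t&-\gamma a_t\\ \gamma d_t&d_t\end{pmatrix},\qquad
a_t=1+\gamma w_2^{(t)}-w_1^{(t)},\quad d_t=1-w_2^{(t)}-\gamma w_1^{(t)},
\]
where $w_1^{(t)},w_2^{(t)}$ are the training intensities of the two subnetworks. We assume $a_t,d_t>0$ and call $\rho_t=a_t/d_t$ the \emph{payoff ratio}.

Let $N=MB$ with integers $B\ge2$ and $M\ge1$. The state $z\in\{0,\dots,N\}$ counts the core samples, and we write $y=N-z$. At each step the samples are split uniformly at random into $M$ batches of size $B$. The vector $K=(k_1,\dots,k_M)$ of core counts, which we call the \emph{partition}, has probability $\prod_j\binom B{k_j}/\binom Nz$. For $0<z<N$, let $m_i$ be the number of batches in which strategy $i$ is present. Averaging each strategy's payoff over those batches gives
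\begin{equation}\label{payoff}
\pi_1=a_t[(1+\gamma)\phi_1-\gamma],\quad \pi_2=d_t[\gamma+(1-\gamma)\phi_2],\qquad
\phi_1=\frac{z}{Bm_1},\quad\phi_2=\frac{y}{Bm_2}.
\end{equation}
These are the mini-batch payoffs of \citet{li}, and $M=1$ gives their full-batch payoffs. A strategy \emph{wins} if its payoff is strictly larger.

\subsection{Selection and Mutation}

Selection replaces $z_t$ by
\begin{equation}\label{rule}
z_t+\operatorname{sign}(\pi_1-\pi_2)
\end{equation}
and leaves $0$ and $N$ fixed. Each sample then switches strategy independently with probability $\eps\in(0,\frac12]$, which produces $z_{t+1}$. This is Eq.~(3) of \citet{li}, with the sign taken of the payoff difference as in their proofs. More generally, a \emph{Darwinian rule} may move the state by any positive amount in the winner's direction. We use \eqref{rule} unless stated otherwise.

The ratio $\rho_t$ may depend on the whole history up to time $t$, but not on the partition and mutations about to be drawn. This allows feedback from the strategies to the training intensities. When $\rho_t$ is constant, $z_t$ is an ergodic Markov chain, and $\mu$ denotes its stationary law.

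\subsection{Critical Ratios}

\begin{definition}
The \emph{break-even ratio} of a partition is
\begin{equation}\label{ratio}
r(K)=\frac{\gamma+(1-\gamma)\phi_2}{((1+\gamma)\phi_1-\gamma)_+}\in(0,\infty].
\end{equation}
Let $r_{\min}(z)$ and $r_{\max}(z)$ be its extreme values at state $z$. The \emph{break-even list} consists of these $2(N-1)$ numbers for $0<z<N$, with multiplicity. The \emph{critical ratios} $\rho_*\le\rho^*$ are its two medians, that is, its $(N-1)$-th and $N$-th smallest entries.
\end{definition}

The core wins exactly when $\rho_t>r(K)$, and the shortcut wins exactly when $\rho_t<r(K)$. The list depends only on $N,B,\gamma$. By \textbf{Lem.~\ref{pairs}}, it can be computed by enumerating pairs of integers. For $\rho>1$ we use the abbreviations
\[
\tau=\frac{(1+\gamma)\rho}{\rho-1}>1,\qquad \theta=\frac{\theta_0}{\rho},\qquad\theta_0=\frac{1-\gamma}{1+\gamma}.
\]

\section{Theoretical Results}

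\subsection{Rare Mutations --- The Exact Threshold}

\begin{theorem}\label{exact}
There is a constant $C_N$, depending only on $N$, such that the following hold for every $B$, $\gamma$ and initial state.
\begin{enumerate}
\item[(i)] If $\rho_t\ge\rho>\rho^*$ for all $t$, then $\limsup_{t\to\infty}\PP(z_t\ne N)\le C_N\eps$.
\item[(ii)] If $\rho_t\le\rho<\rho_*$ for all $t$, then $\limsup_{t\to\infty}\PP(z_t\ne0)\le C_N\eps$.
\item[(iii)] If $\rho_t\equiv\rho\in(\rho_*,\rho^*)$, then $\mu(0),\mu(N)\ge1/C_N$ for all small $\eps$.
\end{enumerate}
\end{theorem}

Thus, for a constant ratio $\rho\notin\{\rho_*,\rho^*\}$, the conclusion of Theorem 12 of \citet{li} holds \emph{if and only if} $\rho>\rho^*$. The mechanism is simple. A lucky partition costs no mutation, so a strategy pays only for crossing the states at which no partition lets it win. The medians mark where the two strategies have equally many such states.

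\begin{example}
For full batches and even $N$, both medians come from $z=N/2$, so $\rho_*=\rho^*=(1+\gamma)/(1-\gamma)$. This is the risk-dominance threshold of \citet{kmr}. For $N=4$, $B=2$ and $\gamma=\frac12$, the list is $1,\frac65,\frac65,3,\frac72,\frac72$. The shortcut is selected for $\rho<\frac65$ and the core for $\rho>3$. In between, both are stochastically stable.
\end{example}

\subsection{Batch Size --- The Scaling Law}

The proof in \citet{li} uses
\[
\tilde N=\frac{(1+\gamma)\rho L-B\lfloor L/B\rfloor}{\rho-1}\ \ge\ \frac{\gamma}{1+\gamma}B\tau^2,\qquad L=\lceil\tau B\rceil .
\]
Our next result removes a factor of order $\tau/B$ when the payoff advantage is small.

\begin{theorem}\label{finite}
Let $\rho>1$.
\begin{enumerate}
\item[(i)] If $N>\frac12(B+1)\,\tau\min\{\tau,B/\theta\}$, then $\rho>\rho^*$.
\item[(ii)] If $N>B\tau\min\{\tau,B/\theta\}$ and $\rho_t\ge\rho$ for all $t$, then $\limsup_{t\to\infty}\PP(z_t\ne N)\le C_N\eps$ under every Darwinian rule.
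\end{enumerate}
\end{theorem}

The gain comes from integrality. Shortcut samples can lower the core payoff only by sharing batches with core samples. A shared batch is at least a fraction $1/B$ core, which lowers their own payoff as well.

To state the matching result, let $h>0$ and $q\in[0,\infty]$, and put $\alpha=\max\{1,1/q\}$ and $\lambda=\max\{1,\sqrt q\}$. For $u>0$ define
\[
L_1(u)=\min\Bigl\{u(h+\theta_0\alpha u),\frac{hu}{(1-\theta_0\lambda u)_+}\Bigr\},\qquad
L_2(u)=\Bigl(\frac{u(\alpha u-h)}{\theta_0}-\frac{hu}{\lambda u-\theta_0}\Bigr)_+ ,
\]
except that $L_2(u)=0$ when $\lambda u\le\theta_0$. Here $1/0=\infty$ and $1/\infty=0$. Set
\[
A_i(h,q)=\int_0^\infty(1-L_i(u))_+\,du .
\]

\begin{theorem}\label{scaling}
Fix $\gamma$. The equation $A_1(h,q)=A_2(h,q)$ has a unique root $h=H(q)\in(0,\infty)$, and $H$ is continuous on $[0,\infty]$. If $B\to\infty$ and $N/B\to\infty$, at any relative rate, then both $\rho_*$ and $\rho^*$ equal
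\[
1+(1+o(1))\,(1+\gamma)\,H\!\Bigl(\frac{B^3}{N}\Bigr)\min\Bigl\{\sqrt{\frac BN},\ \frac{B^2}{N}\Bigr\}.
\]
Moreover, $\frac1{2\theta_0}-\theta_0\le H(0)\le\frac1{2\theta_0}$.
\end{theorem}

By compactness, $H$ is bounded away from $0$ and $\infty$. Hence \textbf{Thm.~\ref{finite}} has the optimal order throughout this range. The bounds on $H(0)$, with $\gamma\to1$, also show that its factor $\frac12$ cannot be replaced by a smaller absolute constant. The order $B\tau^2$ is correct for $B\gtrsim N^{1/3}$ and too large for $B\ll N^{1/3}$.

\subsection{Large Samples --- The Critical Mutation Rate}

A lucky partition may be exponentially unlikely, so it is cheaper than a mutation only if $\eps$ is smaller still. To quantify this, fix a constant ratio $\rho>1$ and let $N\to\infty$ with
\[
\eta:=N\eps\to0,\qquad\Lambda:=\log(1/\eta).
\]
The condition $\eta\to0$ says that mutation is slower than the selection step \eqref{rule}. We say that the core, or the shortcut, \emph{prevails} if $z/N$ tends in $\mu$-probability to $1$, or to $0$. The batch size is either fixed or tends to infinity. In the latter case we put $B=\infty$ in limiting expressions such as
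\[
\gamma_B=\gamma\,(1-2^{1-B}).
\]

For fixed $B$, let $\nu$ be a law on $\{0,\dots,B\}$ with mean $Bx$, where $0<x<1$. Define $r(\nu)$ by \eqref{ratio} with $\phi_1=x/(1-\nu_0)$ and $\phi_2=(1-x)/(1-\nu_B)$. With infima over such $\nu$, and $\inf\emptyset=\infty$, put
\[
I_1(x)=\frac1B\inf_{r(\nu)<\rho}\KL(\nu\,\|\Bin(B,x)),\qquad
I_2(x)=\frac1B\inf_{r(\nu)>\rho}\KL(\nu\,\|\Bin(B,x)).
\]

\begin{theorem}\label{joint}
In this joint limit the following hold.
\begin{enumerate}
\item[(i)] Suppose $\Lambda=o(N)$. The core prevails if $\rho>\frac{1+\gamma_B}{1-\gamma_B}$, and the shortcut prevails if $\rho<\frac{1+\gamma_B}{1-\gamma_B}$.
\item[(ii)] Suppose $B$ is fixed, $\Lambda/N\to\beta\in(0,\infty)$, and $\rho$ lies outside a countable set depending only on $B$ and $\gamma$. Let
\[
\Phi(\beta)=\int_0^1\bigl(\min\{\beta,I_2(x)\}-\min\{\beta,I_1(x)\}\bigr)\,dx .
\]
The core prevails if $\Phi(\beta)>0$, and the shortcut prevails if $\Phi(\beta)<0$.
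\item[(iii)] If $B=o(N)$ and $\liminf\Lambda/N>\frac12\min\{\tau,B/\theta\}$, the core prevails.
\end{enumerate}
\end{theorem}

Consider $1<\rho<(1+\gamma_B)/(1-\gamma_B)$ and $B=o(N)$. The core is then the only stochastically stable strategy for all large $N$. Nevertheless, the shortcut prevails at $\eps=N^{-2}$ and even at $\eps=e^{-\sqrt N}$. Parts (i) and (iii) together show that the prediction of stochastic stability takes effect on the scale $\log(1/\eps)\asymp N$.

\section{Discussion}

\subsection{Insights for Mitigating Shortcut Bias}

For a small advantage $g=\rho-1$, the critical batch size in the range of \textbf{Thm.~\ref{scaling}} has order $\max\{Ng^2,\sqrt{Ng}\}$. In particular, batches of size of order $\sqrt{Ng}$ still select the core when $1/N\ll g\ll N^{-1/2}$. In that range no batch size satisfies $N\ge\tilde N$.

This benefit needs extremely rare mutations. At subexponential rates, mini-batching changes the selection criterion only by replacing $\gamma$ with $\gamma(1-2^{1-B})$. Within this model, reducing the interference $\gamma$ or raising $\rho$ is then far more effective than adjusting a moderate batch size.

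\subsection{Future Directions}

We have not shown that $\Phi$ changes sign at most once, and we have left out the boundary values of $\rho$. The sharp thresholds are proved for the rule \eqref{rule}. Faster rules can behave differently, as \citet{miekisz} shows for pairs under parallel revision. It also remains to test whether trained networks display either scaling law.

\appendix
\section{Proofs of Theorems in the Main Text}

Given $\rho$, let
\[
\cD=\{0<z<N:r_{\min}(z)\ge\rho\},\qquad\cU=\{0<z<N:r_{\max}(z)\le\rho\}.
\]
At ratio $\rho$, these are the states where the core cannot win and where the shortcut cannot win. The number $N-1-|\cD|+|\cU|$ is at least the number of list entries $<\rho$ and at most the number of entries $\le\rho$. Hence
\begin{equation}\label{median}
|\cD|<|\cU|\ \Rightarrow\ \rho\ge\rho^*,\qquad |\cD|>|\cU|\ \Rightarrow\ \rho\le\rho_* .
\end{equation}
If $\rho$ is not in the list, both implications are equivalences and their conclusions are strict.

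\medskip\noindent\textbf{Proof of Thm.~\ref{exact}}

\begin{proof}
Moving $\rho$ slightly toward the critical ratio in (i) and (ii), we may assume that $\rho$ is not in the list. In (iii) this is automatic.

\emph{Order of the two sets.} The \emph{balanced} partition, whose counts differ by at most one, has $\phi_1=\max\{1/B,z/N\}$ and $\phi_2=\max\{1/B,y/N\}$. Its break-even ratio is therefore nonincreasing in $z$. This ratio exceeds $\rho$ on $\cD$ and is below $\rho$ on $\cU$. So, with $m=\max(\cD\cup\{0\})$, the set $\cA=\{m+1,\dots,N\}$ contains $\cU$.

\emph{Part (i).} We check the hypotheses of \textbf{Lem.~\ref{excursion}} with $J_{\rm in}=|\cD|+1$ and $J_{\rm out}=|\cU|+1$.

For $z<N$, let $z'$ be the least state above $z$ that is not in $\cD$. If $z\notin\cD\cup\{0\}$, some partition makes the core win at every ratio $\ge\rho$. After it, $|\cD\cap(z,z')|$ mutations lead to $z'$. If $z\in\cD\cup\{0\}$, at most $1+|\cD\cap[z,z')|$ mutations lead to $z'$, whatever the partition. Each partition has probability at least $2^{-N}$, and each pattern of $j$ mutations has probability at least $2^{-N}\eps^j$. Iterating $z\mapsto z'$ gives an increasing path to $N$ with at most $N$ steps, of which only the first can start in $\cD\cup\{0\}$. With $c=4^{-N^2}$, the path has conditional probability at least $c\eps^{|\cD|+1}$. If $z\in\cA$, it uses no mutation and has probability at least $c$.

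Next consider a step from $z$ to some $z''<z$. It uses at least $z-z''-1$ mutations. If $z\in\cU\cup\{N\}$, selection does not move down, so it uses at least $z-z''$. In both cases it uses at least $|(\cU\cup\{N\})\cap(z'',z]|$. Along a passage from $N$ to the complement of $\cA$, the intervals $(z'',z]$ cover $\cA\supset\cU\cup\{N\}$. The passage thus uses at least $|\cU|+1$ mutations.

By \eqref{median}, $J_{\rm out}>J_{\rm in}$, and the lemma gives (i).

\emph{Part (ii).} Apply the same argument to $N-z_t$, exchanging the roles of $\cD$ and $\cU$.

\emph{Part (iii).} Now $|\cD|=|\cU|$. Let $e_0$ be the probability that the chain started at $0$ visits $N$ before returning to $0$, and define $e_N$ symmetrically. The monotone paths above and \textbf{Lem.~\ref{excursion}} place both numbers in $[c\eps^{|\cD|+1},C\eps^{|\cD|+1}]$. The chain watched only on $\{0,N\}$ gives $\mu(0)e_0=\mu(N)e_N$. So $\mu(0)/\mu(N)\in[c/C,C/c]$.

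From any interior state, the chain reaches $\{0,N\}$ within $N$ steps with probability at least $c$: it can climb without mutation from $z>m$ and descend without mutation from $z\le m$. In stationarity, a step enters $\{0,N\}$ with the same probability as it leaves, which is at most $N\eps$. Hence $c\,\mu(\{1,\dots,N-1\})\le N^2\eps$, and (iii) follows.
\end{proof}

\noindent\textbf{Proof of Thm.~\ref{finite}}

\begin{proof}
Both hypotheses are strict, so we may lower $\rho$ slightly and assume that it is not in the list. Let $Y$ be as in \textbf{Lem.~\ref{counts}}.

Under (i), $|\cU|\ge Y>\frac12(B+1)\tau-1\ge\frac12(B-1)\tau\ge|\cD|$. Now apply \eqref{median}.

Under (ii), $Y>B\tau-1>m$, where $m=\max(\cD\cup\{0\})$. Let $\cA=\{m+1,\dots,N\}$, which contains $\{N-Y,\dots,N\}$. From any state, one step with at most $m+1$ mutations leads into $\cA$. From there, at most $N-1$ winning partitions lead to $N$ without mutation, under any Darwinian rule. Selection never lowers a state $z\ge N-Y$, so leaving $\cA$ from $N$ takes at least $Y+1$ mutations. Apply \textbf{Lem.~\ref{excursion}} with $J_{\rm in}=m+1$ and $J_{\rm out}=Y+1$.
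\end{proof}

\noindent\textbf{Proof of Thm.~\ref{scaling}}

\begin{proof}
\emph{Step 1: the function $H$.} Note that $\min\{\alpha,\lambda\}=1$, so both $L_i(u)$ tend to $0$ as $u\to0$. We have $L_1(u)\ge hu$, and $L_2(u)\ge4u-2h\ge1$ for $u\ge h+4$. By dominated convergence, $A_1$ and $A_2$ are continuous on $(0,\infty)\times[0,\infty]$. In the variable $h$, the function $A_1\le1/(2h)$ is strictly decreasing, while $A_2$ is positive and nondecreasing. As $h\downarrow0$, they tend to $\Psi(\theta_0)$ and $\Psi(1/\theta_0)$ respectively, where
\[
\Psi(s)=\int_0^\infty\bigl(1-s\alpha u^2\mathbf 1\{s\lambda u>1\}\bigr)_+du<\infty\qquad(\infty\cdot0=0).
\]
The integrand for $s=\theta_0$ dominates the one for $s=1/\theta_0$. It does so strictly on $(\theta_0/\lambda,1/(\theta_0\lambda))$ if $\lambda<\infty$, and for small $u$ if $\lambda=\infty$. Thus $A_1-A_2$ decreases strictly from a positive to a negative value. Its root $H(q)$ exists, is unique, and is continuous in $q$.

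At $q=0$ we have $A_2=\theta_0$ and $A_1=\int_0^1\frac{\sigma\,d\sigma}{h+\theta_0\sigma}\in[\frac1{2(h+\theta_0)},\frac1{2h}]$. This gives the bounds on $H(0)$.

\emph{Step 2: reduction to counting.} By passing to subsequences, assume $B^3/N\to q\in[0,\infty]$. Put $\ell=\max\{\sqrt M,M/B\}$, so that $1/\ell$ is the minimum in the statement. Then
\[
\ell\to\infty,\qquad\ell/M\to0,\qquad\ell^2/M\to\alpha,\qquad B\ell/M\to\lambda .
\]
Fix $h>0$ and choose $\rho$ with $\tau=\ell/h$. Then $\rho-1\sim(1+\gamma)h/\ell$ and $\theta\to\theta_0$. We will prove
\begin{equation}\label{areas}
\frac{|\cD|}{\ell B}\to A_1(h,q),\qquad\frac{|\cU|}{\ell B}\to A_2(h,q).
\end{equation}
The theorem then follows from \eqref{median}, applied with $h$ on either side of $H(q)$.

\emph{Step 3: localization.} By \textbf{Lem.~\ref{counts}}, every $z\in\cD$ satisfies $z\le\ell B/h$. We claim that eventually every $z\in\cU$ satisfies $y<T\ell B$, where $T=h+4$. Let $G$ be the payoff gap \eqref{gap}. If $y\ge N/2$, the balanced partition has $G\le1/\tau-(1-\theta)/2<0$. If $T\ell B\le y<N/2$, take $n_2=y$, and let $n_1$ be the least integer $\ge y/(B-1)$ congruent to $z$ modulo $B$. For large $B$ and $M$, this pair is feasible by \textbf{Lem.~\ref{pairs}}. Since $1/\ell$ and $1/B$ are at most $\ell/M$,
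\[
G\le\frac h\ell-\frac yN+\frac1{B-1}+\frac By\le\frac\ell M\Bigl(h-T+2+\frac1T\Bigr)<0 .
\]
This proves the claim.

\emph{Step 4: pointwise limit.} For $u>0$ and $0<\sigma<1$, set $n=B\lceil u\ell\rceil-\lfloor\sigma B\rfloor$. Each positive integer $n$ corresponds to a rectangle of area $1/(\ell B)$. For fixed $(u,\sigma)$ we have $n\sim u\ell B=o(N)$.

Suppose strategy $i$ has $n$ samples. Suppose the mixed batches contain $f$ of them and $e$ samples of the other strategy. By \eqref{gap}, strategy $i$ wins exactly when
\[
G_i=\pm\frac h\ell+\kappa\,\frac f{N-n+f}-\kappa'\frac e{n+e}>0,
\]
where $(\pm,\kappa,\kappa')$ is $(+,\theta,1)$ for $i=1$ and $(-,1,\theta)$ for $i=2$. Write $\kappa_0,\kappa_0'$ for the limits of $\kappa,\kappa'$. By \textbf{Lem.~\ref{pairs}}, $e=\lfloor\sigma B\rfloor+jB$ for an integer $j\ge0$, and $f\le\min\{n,(B-1)e\}$. The gap $G_i$ increases with $f$. For fixed $j$, the largest value of $f$ is eventually feasible, and for this value
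\[
\ell G_i\to\psi_i(u,\sigma+j),\qquad\psi_i(u,s)=\pm h+\kappa_0\min\{\alpha u,\lambda s\}-\kappa_0's/u .
\]
Discard the null set of $(u,\sigma)$ on which $\kappa_0u=\kappa_0'$ or some $\psi_i(u,\sigma+j)$ vanishes. If some $\psi_i(u,\sigma+j)$ is positive, strategy $i$ can eventually win.

Suppose instead that all these values are negative, and that strategy $i$ wins along a subsequence. Then $j\to\infty$ along it, so $\ell e/(n+e)\to\infty$. If $\alpha<\infty$, then $\ell f/(N-n+f)\le\ell n/N$ stays bounded, and so $\ell G_i\to-\infty$. If $\alpha=\infty$, then $\lambda=1$, and negativity for all $j$ forces $\kappa_0u<\kappa_0'$. Since $f(n+e)/e\le(B-1)n+n$,
\[
\frac f{N-n+f}\le\frac{Bn}{N-n}\cdot\frac e{n+e}=(u+o(1))\frac e{n+e},
\]
and again $\ell G_i\to-\infty$. Both cases contradict $G_i>0$.

\emph{Step 5: integration.} Solving two linear inequalities shows that $\{s>0:\psi_i(u,s)>0\}$ is an interval of length $L_i(u)$. Its image modulo $1$ has measure $\min\{1,L_i(u)\}$. So, for almost every $u$, the set of $\sigma$ at which strategy $i$ eventually cannot win has measure $(1-L_i(u))_+$. Step 3 confines $u$ to a bounded interval, and dominated convergence gives \eqref{areas}.
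\end{proof}

\noindent\textbf{Proof of Thm.~\ref{joint}}

\begin{proof}
We use the notation of \textbf{Lem.~\ref{product}} and \textbf{Lem.~\ref{ldp}}. Define
\[
g_{i,N}(x)=-\frac1\Lambda\log\bar p_i(\lfloor xN\rfloor)\in[0,1],\qquad F_N(x)=\int_0^xg_{1,N}+\int_x^1g_{2,N}.
\]
Then $-\log W(z)=N\Lambda F_N(z/N)+O(\Lambda)$. By \textbf{Lem.~\ref{ldp}}(a) and bounded convergence, $E=o(N)$. Since $\Lambda\to\infty$, \textbf{Lem.~\ref{product}} gives, uniformly in $z$,
\begin{equation}\label{potential}
\mu(z)\le\exp\Bigl(-N\Lambda\bigl[F_N(z/N)-\min\{F_N(0),F_N(1)\}-o(1)\bigr]\Bigr).
\end{equation}

In (i) and (ii), \textbf{Lem.~\ref{ldp}} shows that $g_{i,N}$ converges almost everywhere to a limit $g_i$. In (i), $g_1=\mathbf 1\{x<x_B\}$ and $g_2=\mathbf 1\{x>x_B\}$. In (ii), $g_i=\min\{1,I_i/\beta\}$. In both cases, part (a) of that lemma gives $g_1>0=g_2$ almost everywhere below $x_B$, and $g_2>0=g_1$ almost everywhere above $x_B$. So $F_N$ converges uniformly to a continuous $F$ that increases strictly on $[0,x_B]$ and decreases strictly on $[x_B,1]$. By \eqref{potential}, the core prevails if $F(0)>F(1)$, and the shortcut prevails if $F(0)<F(1)$.

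In (ii), $F(0)-F(1)=\Phi(\beta)/\beta$, as required. In (i), $F(0)-F(1)=1-2x_B$, which has the sign of
\[
\Delta(\tfrac12)=\varphi(\tfrac12)\bigl[\rho(1-\gamma_B)-(1+\gamma_B)\bigr].
\]
Here we used $1/\varphi(\frac12)=2-2^{1-B}$.

For (iii), let $\omega$ be the limit of $1/\min\{\tau,B/\theta\}$. By \textbf{Lem.~\ref{counts}}, $g_{2,N}\to1$ and $g_{1,N}\to0$ on $(1-\omega,1)$, and $|\cD|=o(N)$. For interior $z\notin\cD$ we have $p_1(z)\ge\binom Nz^{-1}\ge e^{-NS(z/N)}$, where $S$ is the binary entropy and $\int_0^1S=\frac12$. Hence
\[
\int_0^1g_{1,N}\le\frac N{2\Lambda}+o(1)\le\omega-c
\]
for some $c>0$ and all large $N$. It follows that $F_N(x)-F_N(1)=\int_x^1(g_{2,N}-g_{1,N})\ge\min\{c,1-x\}-o(1)$, uniformly in $x$. Now apply \eqref{potential}.
\end{proof}

\section*{Lemmas Used in Proofs}

A batch is \emph{mixed} if it contains both strategies. Let $n_i$ count the samples of strategy $i$ that lie in mixed batches.

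\begin{lemma}\label{pairs}
Let $0<z<N$. A pair $(n_1,n_2)$ arises from a partition if and only if
\[
0\le n_1\le z,\quad0\le n_2\le y,\quad n_1\le(B-1)n_2,\quad n_2\le(B-1)n_1,
\]
and $n_1\equiv z$, $n_2\equiv y\pmod B$. In that case $\phi_1=z/(z+n_2)$ and $\phi_2=y/(y+n_1)$. For $\rho=a/d>1$,
\begin{equation}\label{gap}
G:=\frac{\pi_1-\pi_2}{(1+\gamma)a}=\frac1\tau-(1-\phi_1)+\theta(1-\phi_2)=\frac1\tau-\frac{n_2}{z+n_2}+\theta\frac{n_1}{y+n_1}.
\end{equation}
\end{lemma}

\begin{proof}
The first two constraints and the congruences say that the remaining samples fill pure batches. The number of mixed batches is $k=(n_1+n_2)/B$. The other two inequalities are equivalent to $k\le n_1\le(B-1)k$, which is the condition for placing between $1$ and $B-1$ core samples in each. Finally, $Bm_1=z+n_2$ and $Bm_2=y+n_1$. Substitute these in \eqref{payoff}.
\end{proof}

\begin{lemma}\label{counts}
Let $\rho>1$ and $Y=\lfloor N/\min\{\tau,B/\theta\}\rfloor$. Then $|\cD|\le\frac12(B-1)\tau$, and every $z\in\cD$ satisfies $z\le(B-1)(\tau-1)$. If $N-Y\le z<N$, the core wins under every partition. In particular, $|\cU|\ge Y$.
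\end{lemma}

\begin{proof}
Write $z=jB-e$ with $0\le e<B$. Packing the core samples into $j$ batches gives $G\ge1/\tau-e/(jB)$. So $z\in\cD$ forces $1\le j\le e\tau/B$, and hence $z\le e(\tau-1)$. Summing $e\tau/B$ over $e$ bounds $|\cD|$.

Now let $1\le y\le Y$, and note that $Y<N$. If no batch is mixed, $G=1/\tau>0$. Otherwise $n_1\ge n_2/(B-1)>0$, and there are two cases. If $y\le N/\tau$, then $n_2/(z+n_2)\le y/N\le1/\tau$, so $G>0$. If $By\le\theta N$, then $(B-1)y+(1-\theta)n_2\le By-\theta y\le\theta z$. Therefore
\[
\theta\frac{n_1}{y+n_1}\ge\frac{\theta n_2}{(B-1)y+n_2}\ge\frac{n_2}{z+n_2},
\]
and $G\ge1/\tau>0$.
\end{proof}

The next lemma adapts the radius--coradius idea of \citet{ellison} to history-dependent payoffs.

\begin{lemma}\label{excursion}
Let $N\in\cA\subset\{0,\dots,N\}$, let $c=4^{-N^2}$, and let $J_{\rm in},J_{\rm out}\in\{1,\dots,N\}$. Suppose that, given any history with $z_t\ne N$, the process visits $N$ within $N$ steps with probability at least $c\eps^{J_{\rm in}}$, and with probability at least $c$ if $z_t\in\cA$. Suppose also that every passage from $N$ to the complement of $\cA$ uses at least $J_{\rm out}$ mutations. Then, for a constant $C$ depending only on $N$:
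\begin{enumerate}
\item[(a)] from $N$, the process leaves $\cA$ before returning to $N$ with probability at most $C\eps^{J_{\rm out}}$;
\item[(b)] if $J_{\rm out}>J_{\rm in}$, then $\limsup_t\PP(z_t\ne N)\le C\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on any history ending at $N$, reset the clock to $0$, and write $J=J_{\rm out}$. Let $E_k$ be the event that $z_1,\dots,z_{k-1}\in\cA\setminus\{N\}$ and $z_k\notin\cA$. On $E_k$, at least $J$ of the first $Nk$ mutation coins succeed. Fix a set of $J$ such coins. Between times $1$ and $k-1$ we can fit at least $\lfloor(k-2)/N\rfloor$ disjoint blocks of $N$ steps, and at most $J$ of them contain a chosen coin. Each other block, if it starts in $\cA\setminus\{N\}$, avoids $N$ with conditional probability at most $1-c$. Successive conditioning and a union bound give
\[
\PP(E_k)\le b_k:=(Nk\eps)^J(1-c)^{\lfloor(k-2)/N\rfloor-J}.
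\]
Summing over $k$ proves (a).

Leaving $N$ requires a mutation. So the probability that $z_1,\dots,z_n$ all differ from $N$ is at most
\[
s_n:=N\eps(1-c)^{\lfloor(n-1)/N\rfloor}+\sum_{k=1}^nb_k\,(1-c\eps^{J_{\rm in}})^{\lfloor(n-k)/N\rfloor}.
\]
This bound does not depend on the history, and $\sum_{n\ge1}s_n\le C'(\eps+\eps^{J_{\rm out}-J_{\rm in}})$. Return to the original clock and decompose by the last visit to $N$:
\[
\PP(z_t\ne N)\le(1-c\eps^{J_{\rm in}})^{\lfloor t/N\rfloor}+\sum_{n\ge1}s_n .
\]
This proves (b).
\end{proof}

From now on $\rho$ is constant. Let $p_i(z)$ be the probability that strategy $i$ wins at state $z$, with $p_i(0)=p_i(N)=0$. We use the Markov chain tree formula \citep[Ch.~6, Lemma 3.1]{fw}. It states that $\mu(z)$ is proportional to $Q(z)$, the sum over spanning trees directed toward $z$ of the product of the transition probabilities $P(x,x')$ along the edges.

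\begin{lemma}\label{product}
Let $\eta=N\eps\le\frac14$ and $\bar p_i=\max\{p_i,\eta\}$. Put $W(z)=\prod_{x<z}\bar p_1(x)\prod_{x>z}\bar p_2(x)$. Let $E$ be the number of interior states with $\max\{p_1,p_2\}<\frac12$. There is an absolute constant $C$ such that, for all $z$,
\[
\mu(z)\le(C\Lambda)^N\eta^{-E}\,\frac{W(z)}{\max\{W(0),W(N)\}} .
\]
\end{lemma}

\begin{proof}
\emph{Upper bound on $Q(z)$.} The probability of at least $k$ mutations in one step is at most $\eta^k/k!$. Hence, for $k\ge1$,
\[
P(x,x+k)\le(p_1(x)+\eta)\frac{\eta^{k-1}}{(k-1)!}\le\frac2{(k-1)!}\prod_{v=x}^{x+k-1}\bar p_1(v),
\]
and symmetrically for downward steps. In a tree directed toward $z$, each $v<z$ lies in $[x,x+k)$ for some upward edge $x\to x+k$. Each $v>z$ is covered in the same way by a downward edge. As $\bar p_i\le1$, the tree has weight at most $W(z)\prod2/(k-1)!$, where $k$ runs over its edge lengths. Summing freely over the outgoing edge of each vertex gives $Q(z)\le(4e)^NW(z)$.

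\emph{Lower bound on $Q(N)$.} Let $R=\lceil\Lambda\rceil$. Mark $N$, all multiples of $R$, all states with $p_1\ge\eta$, and the $E$ exceptional states. Send each marked $x<N$ to the next marked state, and each unmarked $x$ to $x-1$. This is a tree directed toward $N$. An unmarked state has $p_2\ge\frac12$, so its edge has probability at least $\frac14$.

Consider an edge $x\to x+k$ between marked states, so $k\le R$. If selection leads to $w$, then $j=x+k-w\in[0,k+1]$ upward mutations complete the step. This has probability at least
\[
\binom{N-w}j\eps^j(1-\eps)^N\ge\frac{\eta^j}{2\,j!}\prod_{v=w}^{x+k-1}\Bigl(1-\frac vN\Bigr)\ge\frac{\eta^j}{2(R+1)^k}\prod_{v=x}^{x+k-1}\Bigl(1-\frac vN\Bigr)^2 .
\]
If $p_1(x)\ge\eta$, require the core to win. This produces the factor $p_1(x)\eta^{k-1}=\prod_{v=x}^{x+k-1}\bar p_1(v)$. Otherwise that product equals $\eta^k$, and we lose at most one further factor $\eta$, with no loss at $x=0$. There are at most $N/R+E$ such losses. Since $\eta^{N/R}\ge e^{-N}$ and $\prod_{v<N}(1-v/N)=N!/N^N\ge e^{-N}$,
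\[
Q(N)\ge\bigl(4e^3(R+1)\bigr)^{-N}\eta^E\,W(N).
\]
The bound for $Q(0)$ is symmetric. Finally, $\mu(z)\le Q(z)/\max\{Q(0),Q(N)\}$.
\end{proof}

For the last lemma, let $\varphi(x)=x/(1-(1-x)^B)$ on $(0,1)$, with $\varphi(x)=x$ if $B=\infty$. It is strictly increasing, because $1/\varphi(x)=\sum_{0\le j<B}(1-x)^j$. So is
\[
\Delta(x)=\rho[(1+\gamma)\varphi(x)-\gamma]-\gamma-(1-\gamma)\varphi(1-x).
\]
Since $\rho>1$, $\Delta$ is positive near $1$. Put $x_B=\inf\{x\in(0,1):\Delta(x)>0\}$.

\begin{lemma}\label{ldp}
Let $x\in(0,1)$, $z=\lfloor xN\rfloor$ and $N\to\infty$.
\begin{enumerate}
\item[(a)] Let $B$ be fixed or tend to infinity, and let $x\ne x_B$. For some $c>0$ and all large $N$, we have $p_2(z)\ge1-e^{-cN}$ if $x<x_B$, and $p_1(z)\ge1-e^{-cN}$ if $x>x_B$.
\item[(b)] Let $B$ be fixed. For all but countably many $\rho$, we have $-\frac1N\log p_i(z)\to I_i(x)$ for almost every $x$ and $i=1,2$.
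\end{enumerate}
\end{lemma}

\begin{proof}
The partition has the law of $M$ independent $\Bin(B,z/N)$ variables conditioned to have sum $z$. The conditioning event has probability at least $1/(N+1)$, since $z$ is a mode of $\Bin(N,z/N)$.

(a) Fix $\xi>0$ and work first with the independent variables. For fixed $B$, Hoeffding's inequality puts $m_1/M$ within $\xi$ of $1-(1-x)^B$, except with exponentially small probability. If $B\to\infty$, the probability that at least $\xi M$ batches have no core sample is at most $2^M(1-z/N)^{\xi N}$. This is exponentially small because $M=o(N)$. The same arguments apply to $m_2$, and conditioning costs a factor of at most $N+1$. So $(\pi_1-\pi_2)/d$ lies in any given neighborhood of $\Delta(x)\ne0$, except with exponentially small probability.

(b) We use the method of types \citep[Section 2.1.1]{dz}. There are at most $(M+1)^{B+1}$ empirical laws of $(k_1,\dots,k_M)$. An empirical law $\nu$ with total $z$ has probability $\exp(-M\KL(\nu\,\|\Bin(B,z/N))+O(\log N))$. Define $\bar I_i$ like $I_i$, but with non-strict constraints. Compactness and the continuity of $r$, as a map into $(0,\infty]$, give
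\[
\liminf-\tfrac1N\log p_i(z)\ge\bar I_i(x).
\]
Conversely, take $\nu$ satisfying the strict constraint. Mixing in a small multiple of $\Bin(B,x)$ gives it full support, keeps the constraint, and does not increase the divergence. Round $M\nu$ to integers with sum $M$. Then correct the total to $z$ by moving $O(1)$ batches between the values $0$ and $1$. These empirical laws converge to $\nu$, so
\[
\limsup-\tfrac1N\log p_i(z)\le I_i(x).
\]

It remains to compare the two rates. The function $\bar I_1(\cdot;\rho)$ is lower semicontinuous, and $I_1(\cdot;\rho)=\inf_n\bar I_1(\cdot;\rho-1/n)$, so both are measurable. For $\rho'>\rho$ we have $I_1(x;\rho')\le\bar I_1(x;\rho)\le I_1(x;\rho)$. Hence $\bar I_1=I_1$ almost everywhere whenever $\rho$ is a continuity point of the monotone function $\rho\mapsto\int_0^1e^{-I_1(x;\rho)}dx$. This excludes only countably many $\rho$. The argument for $I_2$ is the same, with $\rho'<\rho$.
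\end{proof}

\end{document}
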